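# A Dimension-Free Sum Rule for Cloud-Assisted On-Sensor Classification under Latency

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor that cannot run an accurate classifier may reuse a late decision of the cloud, or apply to its current observation a hyperplane that the cloud chose from late data. We determine, up to constants, the worst-case accuracy of the second option for streams of independent channels redrawn at Poisson times, when the cloud knows the law of the stream. For any reference classifier of Talagrand surface area $S$, late decisions have error $O(S\sqrt L)$ at latency $L$, and this order can be attained over arbitrarily many scales. We prove that the error $e(L)$ of a refreshed naive Bayes hyperplane satisfies $\int_0^\infty e(L)^2L^{-2}\,dL\le CS^2$ with an absolute constant $C$. Conversely, every finite error profile allowed by this bound is unavoidable, up to constants, for some stream and classifier. This remains so for any class of sensor rules whose description length is a fixed polynomial in the dimension. On the Boolean cube, we obtain a structure theorem at the critical exponent where junta theorems fail. For stationary diffusions with smooth Lipschitz drift, we prove a two-sided version for the distance-weighted risk of Burago and Levorato.**

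## I. Introduction

Burago and Levorato [1] proposed that a sensor decide with a simple rule, which the cloud keeps adjusting under the supervision of an accurate one. The aim was to combine the speed of local processing with the accuracy of the cloud by following the sensor's changing context. Their theorem concerns independent observations and gives stationarity of a surrogate risk along a subsequence. Independent observations have no context to follow, so the question behind the architecture remains:

> *How accurate can a simple on-sensor rule be when the cloud refreshes it from data that are $L$ time units old?*

We answer it in terms of the surface area $S$ of the reference rule, with no dependence on the dimension. For streams of independently redrawn channels, the error of a refreshed hyperplane, divided by the offloading bound $S\sqrt L$, is square-summable over dyadic latencies (Theorem 1). It therefore exceeds $\eta S\sqrt L$ at no more than $C/\eta^2$ of them. In the worst case, sensor rules of polynomial description length improve on this only by a constant factor (Theorem 2). For diffusions with smooth Lipschitz drift, the criterion of [1], integrated over latencies, recovers the surface area itself up to constants and a coarse-scale term (Theorem 3).

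On the Boolean cube, $S$ is Talagrand's boundary [2], the expected square root of the sensitivity. Eldan, Kindler, Lifshitz, and Minzer [3] give the offloading bound in this setting. They also extend Friedgut's theorem [4]: a bounded moment of the sensitivity of any order above $1/2$ forces a function to be close to a junta. Majority shows that this fails at order $1/2$, and Corollary 1 gives a replacement there.

The closest results on local approximation by halfspaces are the following.

- Mossel and Neeman [5] show that random restrictions of noise-stable functions *correlate* with halfspaces. This does not make the approximation error small.
- Ambrosio, Figalli, and Runa [6] show that a set of finite perimeter in Wiener space blows up to halfspaces, without a rate.
- Square-function estimates for flatness go back to Jones [7]. Their versions for surfaces [8], [9] have constants that depend on the dimension of the surface.

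We know of no earlier dimension-free estimate of the present kind, and of none on discrete product spaces.

Our Lyapunov function uses the Gaussian isoperimetric profile, following Bakry and Ledoux [10]. Tracking a first-order deficit along the noise flow is an idea of Eldan [11]. The main new ingredient is Lemma 1, a stable first-order inequality on arbitrary finite product spaces, with the exact leading constant and a remainder that is integrable over latencies. Its antecedents are the characterization of regular halfspaces in [12] and the entropy argument of [13].

## II. Cloud-Assisted Decision-Making under Latency

An observation $z$ consists of $n$ channels. Channel $i$ takes values in a finite alphabet $Z_i$. It is redrawn from a fully supported law $\nu_i$ at the times of a Poisson process of rate $w_i>0$, independently of the other channels. The resulting stream $z_t$ is taken to be stationary, and it is reversible. The cloud holds an arbitrary nonconstant *reference rule* $\delta\colon\prod_i Z_i\to\{0,1\}$.

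The sensor's features are the $d\triangleq\sum_i|Z_i|$ indicators of the channel values. A *hyperplane rule* thus has the form

$$\hat\delta(z)=\mathbb 1\Big[\sum_i\theta_i(z_i)>\mu\Big].\tag{1}$$

For binary channels, this is an ordinary linear threshold function. Since the alphabets are finite, the class (1) is closed under complements, and allowing weights equal to $-\infty$ does not enlarge it.

With latency $L$, the rule applied to $z_L$ is chosen from the stream up to time $0$. By the Markov property, the least error attainable with a class $\mathcal C$ of sensor rules is

$$e_{\mathcal C}(L)\triangleq\mathbb E\min_{\hat\delta\in\mathcal C}\mathbb P\big[\hat\delta(z_L)\ne\delta(z_L)\mid z_0\big].\tag{2}$$

This is nondecreasing in $L$, since the cloud may ignore recent data. We write $e_1$ for the class of hyperplanes and $e_0$ for the two constant rules. Thus $e_0$ is the error of the best offloading scheme.

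## III. Decision-Rule Approximation Problem

Let $z^{i\to a}$ denote $z$ with channel $i$ set to $a$. The rate at which the reference decision flips, and the *surface area* of $\delta$, are

$$s(z)\triangleq\sum_i w_i\sum_a\nu_i(a)\,|\delta(z^{i\to a})-\delta(z)|,\qquad S\triangleq\mathbb E\sqrt{s(z_0)}.\tag{3}$$

For the majority of $n$ uniform bits of unit rate, $S\asymp1$ and $e_0(L)\asymp\sqrt L$ for all $1/n\le L\le1$. Our problem is to determine what a bound on $S$ implies about $e_1$.

Below, $c$ and $C$ are positive absolute constants that may change between occurrences, and $G$ is a standard normal variable. For $v\in(0,1)$, define $r(v)$ by $\mathbb P[G>r(v)]=v$. Let $I(v)$ be the normal density at $r(v)$, with $I(0)=I(1)=0$, and let $\lambda(v)\triangleq I(v)/v$.

The profile $I$ is concave and symmetric about $1/2$, with $I'=r$ and $I''=-1/I$. The function $\lambda$ is decreasing, and

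$$\lambda(\lambda-r)=1-\operatorname{Var}[G\mid G>r]\le1.\tag{4}$$

For $v\le1/2$, the standard Mills-ratio bounds and the definition of $\lambda$ give

$$\max\{r,\sqrt{2/\pi}\}\le\lambda\le r+1,\qquad\log(1/v)=r^2/2+\log(\sqrt{2\pi}\,\lambda).\tag{5}$$

By (5) and continuity, $\lambda(v)^2\asymp\log(1/v)$ for $v\le2^{-1/2}$.

We also use the Bregman divergence

$$D(u,v)\triangleq I(v)-I(u)+I'(v)(u-v)=\int_v^u\frac{u-y}{I(y)}\,dy.\tag{6}$$

It is nonnegative and jointly convex. Indeed, it equals $\int_0^1(1-t)(u-v)^2/I(v+t(u-v))\,dt$, and $(x,y)\mapsto x^2/I(y)$ is convex because $I$ is positive and concave.

## IV. Decision-Rule Refresh Strategy

The cloud sends the naive Bayes rule for the currently less likely class.

**Algorithm 1.** *Given $z_0$, let $Y$ have the conditional law of $z_L$. Choose $f\in\{\delta,1-\delta\}$ with $p\triangleq\mathbb Ef(Y)\le1/2$, and compute*

$$p_i(a)\triangleq\mathbb Ef(Y^{i\to a}),\qquad U(y)\triangleq\sum_i\log\frac{p_i(y_i)}p.\tag{7}$$

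*Choose the threshold $\mu$ for which $\mathbb 1[U(Y)>\mu]$ is least likely to differ from $f(Y)$. Send this rule, complemented if $f=1-\delta$.*

**Theorem 1.** *Given any stream of Section II and any reference rule of surface area $S$, it holds that*

1) *$e_0(L)\le CS\sqrt L$ for all $L>0$;*
2) *the error probability $e(L)\ge e_1(L)$ of Algorithm 1 satisfies*

$$\int_0^\infty\frac{e(L)^2}{L^2}\,dL\le CS^2,\tag{8}$$

*and consequently*

$$\sum_{j\in\mathbb Z}2^j\,e_1(2^{-j})^2\le CS^2.\tag{9}$$

The proof rests on the following inequality. The coefficient $1/2$ in it must be exact for the Lyapunov argument to work.

**Lemma 1.** *Let $Y$ have independent finite-valued coordinates, let $Y'$ be an independent copy, and let $f$ be Boolean with $p=\mathbb Ef(Y)\in(0,1/2]$. Define $p_i$ and $U$ by (7). Let $\varepsilon$ be the least error of a rule $\mathbb 1[U(Y)>\mu]$ in predicting $f(Y)$, and put*

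$$N(y)\triangleq\sum_i\mathbb P\big[f(y^{i\to Y_i'})\ne f(y)\big],\qquad B\triangleq\mathbb E\min\{1,N(Y)^{3/4}\}.$$

*Then*

$$\sum_i\big(I(p)-\mathbb EI(p_i(Y_i))\big)\le\frac{I(p)}2-c\,\frac{\varepsilon^2}{I(p)}+CB.\tag{10}$$

*Proof.* Write $r=r(p)$, $\lambda=\lambda(p)$, $U=U(Y)$, and $q_i=p_i(Y_i)/p$, so that $\mathbb Eq_i=1$. Put

$$h(q)\triangleq q\log q-q+1,\qquad K_i\triangleq\mathbb Eh(q_i),\qquad K\triangleq\sum_iK_i.$$

Here $K_i$ is the relative entropy of the law of $Y_i$ given $f(Y)=1$ with respect to the law of $Y_i$. Relative entropy with respect to a product law is superadditive. With (5), this gives

$$K\le\log(1/p)\le\lambda^2/2+C\lambda\le C\lambda^2.\tag{11}$$

All remainders will be expressed through

$$\omega(q)\triangleq\min\{|q-1|^2,|q-1|^{1/4}\},\qquad\rho(q)\triangleq|q-1|\,\omega(q),$$

$$M_i\triangleq\mathbb E\rho(q_i),\qquad\beta\triangleq\lambda^{-2}\sum_iM_i.$$

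**1.** We first show that

$$p\beta\le CB.\tag{12}$$

Let $\omega_i\triangleq\lambda^{-2}\omega(p_i(Y_i')/p)$. Since $\omega+\omega^4\le Ch$, (11) gives $\sum_i\mathbb E\omega_i\le C$ and $\sum_i\mathbb E\omega_i^4\le C$. Since $|p_i(a)-p|\le\mathbb E|f(Y^{i\to a})-f(Y)|$,

$$p\beta\le\mathbb E_Y\sum_i\mathbb E_{Y'}\big[\,|f(Y^{i\to Y_i'})-f(Y)|\,\omega_i\big].$$

For fixed $Y$, the sum is at most $C$. By Hölder's inequality with exponents $4/3$ and $4$, it is also at most $CN(Y)^{3/4}$. This proves (12).

**2.** The left side of (10) equals $\sum_i\mathbb ED(pq_i,p)$. We claim that, for $0\le q\le1/p$,

$$D(pq,p)-\frac p\lambda h(q)=\int_p^{pq}\frac{pq-y}y\Big(\frac1{\lambda(y)}-\frac1\lambda\Big)dy\le\frac{Cp\,\rho(q)}{\lambda^2}.\tag{13}$$

The identity follows from (6). For $q\le1$, the integral is nonpositive because $\lambda(\cdot)$ decreases.

For $1\le q\le p^{-1/2}$, we have $\lambda(y)\asymp\lambda$ on the range of integration. By (4),

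$$\frac d{dy}\frac1{\lambda(y)}=\frac{\lambda(y)-r(y)}{y\lambda(y)^2}\le\frac C{y\lambda^3}.$$

The integral is therefore at most $Cp(q-1)\lambda^{-3}\log^2q$. This suffices, since $\log^2q\le C\omega(q)$ for $q\ge1$.

For $q>p^{-1/2}$, concavity gives $I(p)-I(pq)\le I(p)(pq-p)/(1-p)\le p(q-1)$. Hence $D(pq,p)\le(1+r)p(q-1)$. In this range $\omega(q)\ge cp^{-1/8}\ge c\lambda^3$, and (13) follows again.

By (13), the left side of (10) is at most $pK/\lambda+Cp\beta$. In view of (12) and $I(p)=p\lambda$, it remains to prove that

$$K\le\lambda^2/2-c(\varepsilon/p)^2+C\lambda\beta.\tag{14}$$

**3.** A large threshold gives the constant rule $0$, so $\varepsilon\le p$. Thus (14) holds if $K\le\lambda^2/2-1/10$. By (11), it also holds if $\beta\ge\beta_0$, for any fixed absolute $\beta_0>0$. Assume that neither is the case, and put $\sigma\triangleq\sqrt{2K}$. Then $\lambda^2-1/5\le\sigma^2\le2\log(1/p)$, so by (5),

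$$\sigma\asymp\lambda,\qquad|\sigma-r|\le C.\tag{15}$$

Let $Q$ be the product law with density $e^U=\prod_iq_i$. Under $Q$, the terms $\log q_i$ are finite and independent, with means $K_i$. Taylor expansion at $q=1$, together with the behavior at $0$ and $\infty$, gives

$$q|\log q|^3+|q\log^2q-2h(q)|\le C\rho(q),\qquad h\le C(\rho^{2/3}+\rho).$$

By Jensen's inequality, $K_i^3\le CM_i$ and $K_i\le C(M_i^{2/3}+M_i)$. Using the first bound when $M_i\ge1$ and the second otherwise, we get $K_i^2\le CM_i$. Therefore

$$\mathbb E_QU=K,\qquad\operatorname{Var}_QU=\sigma^2(1+O(\beta)),\qquad\sum_i\mathbb E_Q|\log q_i-K_i|^3\le C\lambda^2\beta.$$

Fix $\beta_0$ small enough that the variance is at least $\sigma^2/2$. By the Berry–Esseen theorem, the distribution function of $U$ under $Q$ is uniformly within $C\beta/\lambda$ of the normal one with the same mean and variance. That normal density is at most $C/\lambda$, and it is uniformly within $C\beta/\lambda$ of the density of $K+\sigma G$.

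**4.** Consider the threshold

$$\mu\triangleq r\sigma-\sigma^2/2=r^2/2-(\sigma-r)^2/2.$$

By (15), $e^{-\mu}\le CI(p)=Cp\lambda$. The function $\psi(u)\triangleq(u-\mu)_+e^{-u}$ has total variation and integral at most $e^{-\mu}$. Step 3 and a Gaussian change of variables therefore give

$$\begin{aligned}\mathbb E(U-\mu)_+=\mathbb E_Q\psi(U)&=\mathbb E\psi(K+\sigma G)+O(p\beta)\\&=\sigma\,\mathbb E(G-r)_++O(p\beta)=p\sigma(\lambda-r)+O(p\beta).\end{aligned}$$

Let $V$ be the distance-weighted risk of this threshold, that is, the expectation of $|U-\mu|$ on the event $\mathbb 1[U>\mu]\ne f(Y)$. When $U=-\infty$, we have $f(Y)=0$ and no error occurs. Since $\mathbb E[f(Y)U]=pK$,

$$\begin{aligned}V&=\mathbb E(U-\mu)_+-p(K-\mu)\\&=p\sigma(\lambda-\sigma)+O(p\beta)\le p(\lambda^2/2-K)+Cp\beta.\end{aligned}\tag{16}$$

For $0<\eta\le1$, step 3 also gives

$$\mathbb P[|U-\mu|\le\eta]\le e^{1-\mu}\,Q[|U-\mu|\le\eta]\le Cp(\eta+\beta).$$

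Hence $\varepsilon\le Cp(\eta+\beta)+V/\eta$. Optimizing over $\eta$ if $V\le p$, and using $\varepsilon\le p$ otherwise, we obtain $(\varepsilon/p)^2\le C(V/p+\beta)$. Together with (16), this proves (14). □

*Proof of Theorem 1.* Let $g_L(x)\triangleq\mathbb E[\delta(z_L)\mid z_0=x]$, which lies in $(0,1)$ for $L>0$. Our Lyapunov function is

$$\Psi(L)\triangleq A(L)/\sqrt L,\qquad A(L)\triangleq\mathbb EI(g_L(z_0)).\tag{17}$$

**1.** Let $\mathcal L$ be the generator of the stream. Since $\partial_Lg_L=\mathcal Lg_L$, and $\mathbb E\,\mathcal LI(g_L)(z_0)=0$ by stationarity,

$$A'(L)=\mathbb E\sum_iw_i\sum_a\nu_i(a)\,D\big(g_L(z_0^{i\to a}),g_L(z_0)\big).\tag{18}$$

**2.** We bound each term by the interpolation argument for convex entropies (cf. [14]). Consider one channel with rate $w$, law $\nu$, and semigroup $P_tu=e^{-wt}u+(1-e^{-wt})\nu(u)$. Let $u$ be a nonconstant $[0,1]$-valued function on its alphabet. For $0<t<L$ and $v\triangleq P_{L-t}u$,

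$$\begin{aligned}-\frac d{dt}P_t[I(P_{L-t}u)](x)&=w\sum_a\nu(a)\,P_t[D(v(a),v(\cdot))](x)\\&\ge w\sum_a\nu(a)\,e^{-wt}D(v(a),v(x))\\&\ge w\sum_a\nu(a)\,D(P_Lu(a),P_Lu(x)).\end{aligned}$$

The last step uses joint convexity and $D(\nu(v),\nu(v))=0$. Integration over $t$ gives

$$Lw\sum_a\nu(a)D(P_Lu(a),P_Lu(x))\le I(P_Lu(x))-P_L[I(u)](x).\tag{19}$$

This also holds trivially for constant $u$.

**3.** Condition on $z_0$ and let $Y=z_L$, whose coordinates are then independent. Replacing $\delta$ by $1-\delta$ does not change the terms of (18), so we may use the function $f$ of Algorithm 1. Apply (19) to channel $i$ with $u=p_i$. Then $P_Lu(a)$ is the mean of $f(z_L)$ for the stream started at $z_0^{i\to a}$. Summing over $i$ and using Lemma 1, we get

$$LA'(L)\le\tfrac12A(L)-cR(L)+C\,\mathbb EB,\qquad R(L)\triangleq\mathbb E\frac{\varepsilon^2}{I(g_L(z_0))}.\tag{20}$$

Here $\varepsilon$ is the conditional error of Algorithm 1, so $\mathbb E\varepsilon=e(L)$.

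**4.** In the definition of $N$, the value $Y_i'$ is either a fresh draw from $\nu_i$, with probability at most $w_iL$, or the old value $z_{0,i}$. Hence

$$N(z_L)\le Ls(z_L)+\sum_i|\delta(z_L^{i\to z_{0,i}})-\delta(z_L)|.$$

By reversibility, given $z_L$, the value $z_{0,i}$ is a draw from $\nu_i$ with probability at most $w_iL$, and equals $z_{L,i}$ otherwise. So $\mathbb E[N(z_L)\mid z_L]\le2Ls(z_L)$. Jensen's inequality and stationarity now give

$$\int_0^\infty\frac{\mathbb EB}{L^{3/2}}\,dL\le\mathbb E\int_0^\infty\frac{\min\{1,(2Ls(z_0))^{3/4}\}}{L^{3/2}}\,dL=6\sqrt2\,S.\tag{21}$$

**5.** By (20), $\Psi'\le L^{-3/2}(C\,\mathbb EB-cR)$. The state space is finite, so $g_L=\delta+O(L)$ as $L\to0$, and thus $\Psi(0+)=0$. Integrating and using (21), we obtain, for every $L$,

$$\Psi(L)+c\int_0^L\frac{R(t)}{t^{3/2}}\,dt\le CS.\tag{22}$$

Since $e_0(L)=\mathbb E\min\{g_L,1-g_L\}\le CA(L)$, conclusion 1) follows. By the Cauchy–Schwarz inequality,

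$$e(L)^2\le A(L)R(L)\le CS\sqrt L\,R(L),$$

so (22) also gives (8). Finally, monotonicity gives $\int_L^{2L}e_1(t)^2t^{-2}dt\ge e_1(L)^2/(2L)$, which proves (9). □

## V. Discussion

### A. Optimality of Hyperplanes

The bound (9) is sharp at all scales simultaneously, and richer sensor rules do not change it in the worst case.

**Theorem 2.** *Given $\alpha_1,\dots,\alpha_J\ge0$ with $\sum_j\alpha_j^2\le1$, it holds that*

1) *on some number of uniform bits of unit rate, there is a reference rule with $S\le C$ and*
$$e_1(2^{-j})\ge c\,\alpha_j2^{-j/2}\quad\text{for all }j\le J;$$
2) *for each integer $k\ge1$, there is a stream as in Section II such that, for every class $\mathcal C$ with $\log_2|\mathcal C|\le d^k$, some reference rule has $S\le C$ and*
$$e_{\mathcal C}(2^{-j})\ge c_k\,\alpha_j2^{-j/2}\quad\text{for all }j\le J,$$
*where $c_k>0$ depends only on $k$.*

*Proof.* **1.** Take $m$ large. Let $\delta=1$ when a sum of $\pm1$ votes, computed from disjoint sets of channels, is positive. There are $m$ votes that are single uniform bits of unit rate, and $m_j\triangleq\lfloor\alpha_j^22^{-j}m\rfloor$ votes of type $j$.

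For 1), a vote of type $j$ is the product of $2^j$ uniform bits of unit rate. For 2), it is a uniform bit times an entry of the vote's own table of signs. The address of that entry consists of $k+1$ channels uniform on $\mathbb Z_\ell$, and each of the $k+2$ channels has rate $2^j/(k+2)$.

Whatever the tables, the votes at a given time are independent uniform signs. The total rate is at most $2m$, and $s$ vanishes unless the sum lies in $[-2,2]$. That event has probability at most $C/\sqrt m$, so $S\le C$.

**2.** Fix $j$ with $\alpha_j>0$, and let $L=2^{-j}$. Call a vote of type $j$ *fresh* if, during $(0,L]$, at least two of its bits are redrawn (case 1), or all of its address channels are redrawn (case 2). This has probability at least some $\kappa>0$, which is absolute in case 1 and depends only on $k$ in case 2.

Let $F$ be the number of fresh votes, and $T$ the sum of all other votes at time $L$. Let $\Sigma$ be a sum of $F$ new independent signs, and put

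$$\gamma_j\triangleq\mathbb E\min\big\{\mathbb P[T+\Sigma>0\mid T,F],\ \mathbb P[T+\Sigma\le0\mid T,F]\big\}.$$

For large $m$, we have $F\ge\kappa m_j/2$ with probability at least $1/2$. Given which channels were redrawn, $T$ is a sum of between $m$ and $2m$ independent signs. For such $F$, the event $|T|\le\sqrt F$ has probability at least $c\sqrt{F/m}$, and on it the minimum is at least $c$. Hence $\gamma_j\ge c\sqrt\kappa\,\alpha_j2^{-j/2}$.

**3.** In case 1, condition on $z_0$, on the set of redrawn channels, and on all of $z_L$ except two redrawn bits in each fresh vote. These bits form a uniform sign vector $v$, and $\delta$ is an even function of $v$.

The scores of a hyperplane at $v$ and $-v$ have a constant sum. So there is a label that the hyperplane never assigns to both points of such a pair. It errs on at least half of the points to which $\delta$ gives that label. Therefore $e_1(L)\ge\gamma_j/2$.

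**4.** In case 2, choose the tables uniformly at random, fix $m$, and let $\ell\to\infty$, so that $d=O(\ell)$. Let $E_j$ be the event that the tables give $e_{\mathcal C}(L)<\gamma_j/2$. Let $H$ consist of the indicator of $E_j$ and the cloud's optimal rule, which is a function of $z_0$ and the tables. Then $H$ carries at most $d^k+1$ bits.

Condition on $z_0$, the set of redrawn channels, the tables of the votes that are not fresh, and all of $z_L$ except the fresh addresses $u=(u_1,\dots,u_F)$. These addresses are uniform and independent of the tables and of $H$. Let $\xi(u)$ be the vector of addressed entries.

For fixed $u$, the vectors $\xi(u_1+v,\dots,u_F+v)$ for $v\in\mathbb Z_\ell^{k+1}$ are independent and uniform. Their mutual informations with $H$ therefore sum to at most $d^k+1$. Averaging over $u$, the mutual information of $\xi(u)$ and $H$ given $u$ is at most $(d^k+1)/\ell^{k+1}=o(1)$.

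By Pinsker's inequality, replacing $\xi(u)$ by new independent signs changes the joint law of $\xi(u)$, $u$, $H$, and the conditioned data by $o(1)$ in total variation. The pair $(T,F)$ is independent of the tables, owing to the uniform bit in each vote. Therefore

$$\tfrac12\gamma_j\,\mathbb P[E_j]\ge\mathbb P[E_j\text{ and the sensor errs}]\ge\gamma_j\,\mathbb P[E_j]-o(1).$$

Thus $\mathbb P[E_j]\to0$ uniformly in $\mathcal C$. For large $\ell$, some choice of tables avoids every $E_j$. □

### B. Structure of Rules with Bounded Surface Area

Theorem 1 compares $e_1$ with the upper bound for offloading. On the cube, it also gives a comparison with the actual offloading error, unless $\delta$ is close to a *junta*, a function of boundedly many channels.

**Corollary 1.** *For all $S_0,\eta>0$, there is $m_0$ such that, for every $m$, the following holds with some $J=J(m,\eta)$. Any rule $\delta$ on uniform bits of unit rate with $S\le S_0$ either*

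1) *differs with probability at most $\eta$ from a function of at most $J$ bits; or*
2) *satisfies $e_1(2^{-j})\le\eta\,e_0(2^{-j})$ for all but at most $m_0$ of the indices $j=1,\dots,m$.*

*Proof.* We use the following consequence of the sharp form of Bourgain's theorem, due to Kindler, Kirshner, and O'Donnell [15]. For every $\eta$ there is $c_\eta>0$ such that, for every $k$, a Boolean function with Fourier weight at most $c_\eta/\sqrt k$ above degree $k$ is $\eta$-close to a junta whose size depends only on $k$ and $\eta$.

Let $J$ be the largest of these sizes over $k=2,4,\dots,2^m$, and suppose that 1) fails. Write $W_l$ for the Fourier weight of $\delta$ at degree $l$. For $L=2^{-j}$ with $j\le m$,

$$e_0(L)\ge\mathbb E[g_L(1-g_L)]=\sum_l(1-e^{-2Ll})W_l\ge\tfrac12c_\eta\sqrt L.$$

Each index violating the inequality in 2) thus contributes at least $\eta^2c_\eta^2/4$ to (9). □

The cloud does not know which bits will be redrawn, and revealing them only decreases the error. So (9) also holds with $e_1(L)$ replaced by the expected distance to the nearest halfspace of a random restriction of $\delta$ that leaves each bit free with probability $1-e^{-L}$.

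### C. Dependent Features and the Distance-Weighted Criterion

Now let $z_t\in\mathbb R^d$ be a stationary solution, with law $\nu$, of

$$dz_t=b(z_t)\,dt+dW_t,\tag{23}$$

where $W$ is a standard Brownian motion. The drift $b$ is smooth, has bounded derivatives, and is 1-Lipschitz. Brownian rescaling reduces any Lipschitz constant to this case. The features may be dependent, and the stream need not be reversible.

For a Borel rule $\delta$, let $S$ be its perimeter with respect to $\nu$. This is the infimum of $\liminf_m\int\|\nabla f_m\|\,d\nu$ over sequences of Lipschitz $C^1$ functions $f_m\colon\mathbb R^d\to[0,1]$ converging to $\delta$ in $L^1(\nu)$. Let the cloud minimize the criterion of [1] conditionally on its data:

$$V_L(z_0)\triangleq\min_{\|\theta\|=1,\,\mu}\mathbb E\Big[\,|\langle\theta,z_L\rangle-\mu|\cdot\mathbb 1[\hat\delta(z_L)\ne\delta(z_L)]\ \Big|\ z_0\Big],$$

where $\hat\delta(z)=\mathbb 1[\langle\theta,z\rangle>\mu]$. Put $V(L)\triangleq\mathbb EV_L(z_0)$, and define $g_L$, $A$, and $\Psi$ as in (17).

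**Theorem 3.** *For the stream (23) and any Borel rule that is not almost everywhere constant,*

$$cS\le A(1)+\int_0^1\frac{V(L)}{L^2}\,dL\le CS,\tag{24}$$

*including when $S=\infty$. The minimizing hyperplane has the same conditional positive rate as $\delta$, and its error probability satisfies $\int_0^1e(L)^2L^{-2}dL\le CS^2$.*

*Proof.* Fix $L\le1$, condition on $z_0$, and take $W_0=0$. Write $f=\delta(z_L)$, $p=g_L(z_0)\in(0,1)$, $I=I(p)$, and $r=r(p)$.

**1.** For an integrable, atomless score $U$, let $\mathcal V(f,U)$ be the distance-weighted risk minimized over the threshold. Then

$$\mathcal V(f,U)=\min_\mu\big\{\mathbb E(U-\mu)_+-\mathbb E[f(U-\mu)]\big\}=\max_\zeta\mathbb E[(\zeta-f)U],\tag{25}$$

where $\zeta$ ranges over $[0,1]$-valued variables with mean $p$. The minimum is attained exactly when $\mathbb P[U>\mu]=p$, and $\zeta=\mathbb 1[U>\mu]$ then attains the maximum. Since $z_L$ has a density, this proves the assertion on the positive rate.

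A Brownian stochastic integral $\xi$ with quadratic variation at most $v^2$ is dominated by $vG$ in convex order. So, for every such $\zeta$, $\mathbb E[\zeta\xi]\le\mathbb E(\xi-vr)_++vrp\le vI$. Applying this also to $-\xi$ gives

$$|\mathbb E[\zeta\xi]|\le vI.\tag{26}$$

**2.** The Jacobians $J_{t,t'}$ of the flow, for $0\le t\le t'\le L$, are within $e^L-1\le2L$ of the identity in operator norm. For unit $\theta$, the Clark–Ocone formula gives

$$\langle\theta,z_L\rangle=\text{const}+\langle\theta,W_L\rangle+\xi,$$

where $\xi$ has quadratic variation at most $4L^3$. By (25) and (26), replacing $\langle\theta,z_L\rangle$ by $\langle\theta,W_L\rangle$ changes $\mathcal V$ by at most $4L^{3/2}I$. Moreover,

$$\mathcal V(f,\langle\theta,W_L\rangle)=\sqrt L\,I-\mathbb E[f\langle\theta,W_L\rangle].$$

The Bismut–Elworthy–Li formula [16] states that

$$L\langle\theta,\nabla g_L\rangle=\mathbb E\Big[f\int_0^L\langle J_{0,t}\theta,dW_t\rangle\Big].$$

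By (26), this is within $2L^{3/2}I$ of $\mathbb E[f\langle\theta,W_L\rangle]$. Optimizing over $\theta$, with $y\triangleq\sqrt L\,\|\nabla g_L\|/I$, we obtain

$$y\le1+2L,\qquad\big|V_L-\sqrt L\,I(1-y)\big|\le6L^{3/2}I.\tag{27}$$

**3.** Itô's formula for $I(g_{L-t}(z_t))$ and stationarity give $A'=\frac12\mathbb E[\|\nabla g_L\|^2/I]$. Hence

$$-\Psi'=\tfrac12L^{-3/2}\,\mathbb E[I(1-y^2)].$$

Since $1-y-6L\le1-y^2\le2(1-y)$, (27) yields

$$\frac{V(L)}{2L^2}-6\Psi\le-\Psi'\le\frac{V(L)}{L^2}+6\Psi.$$

By Grönwall's inequality, $\Psi(L)\asymp A(1)+\int_L^1V(t)t^{-2}dt$. It remains to identify $\Psi(0+)$.

As $L\to0$, we have $g_L\to\delta$ in $L^1(\nu)$, and (27) gives $\int\|\nabla g_L\|d\nu\le(1+2L)\Psi(L)$. So $S\le\liminf_{L\to0}\Psi(L)$.

For the converse, we use Bobkov's inequality on Wiener space [10], [17]. It gives $I(\mathbb EF)\le\mathbb EI(F)+\mathbb E\|\nabla F\|$ for a $[0,1]$-valued functional $F$ with square-integrable Malliavin gradient $\nabla F$. For $F=f_m(z_L)$, we have $\|\nabla F\|\le e^L\sqrt L\,\|\nabla f_m(z_L)\|$. Averaging over $z_0$ and letting $m\to\infty$ gives $\Psi(L)\le e^LS$. Thus $\Psi(0+)=S$, which proves (24).

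**4.** Let $\theta$ be optimal, and realize $G$ as $\langle\theta,W_L\rangle/\sqrt L$. Suppose a Boolean variable $\zeta$ of mean $p$ differs from $\mathbb 1[G>r]$ with probability $\eta$. Half of this probability lies on each side of $r$, and on one side the normal density is at most $I$. Hence $\mathcal V(\zeta,G)\ge\eta^2/(8I)$.

Apply this to $f$ and to $\hat\delta(z_L)$. By step 2, their values of $\mathcal V(\cdot,G)$ are at most $V_L/\sqrt L+4LI$ and $4LI$, respectively. The conditional error therefore satisfies $\varepsilon^2/I\le C(V_L/\sqrt L+LI)$. By the Cauchy–Schwarz inequality,

$$e(L)^2/L^2\le C\big(\Psi(L)V(L)/L^2+\Psi(L)^2\big).$$

Integration, with $\Psi\le CS$ and (24), completes the proof. □

In particular, a classifier has finite perimeter exactly when its optimal distance-weighted risk is integrable against $L^{-2}dL$ near zero. The minimizer also satisfies the positive-rate constraint of [1].

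### D. Scope of the Guarantees

Unlike the stochastic updates of [1], our refresh strategies use the law of the stream and the values of $\delta$ at hypothetical observations. The quantities in (7) are plain averages that the cloud can simulate, but we do not treat learning an unknown stream law. The gain over offloading holds at most scales and need not be a power of $L$; Theorem 2 shows that surface area alone cannot give more. Dependent discrete channels, and the optimal dependence on $k$ in Theorem 2, remain open.
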